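# How Sparse Must Sparse IRM Be? A Sharp Threshold for Forged Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant risk minimization (IRM) breaks down in overparameterized models, and a sparsity constraint is known to repair it when the sample is large enough. We determine where this repair stops working. Consider $N$ samples from $m$ environments, polynomially many ($d$) Gaussian noise features, a budget of $s=O(N/\log N)$ features, and a penalty weight $1\ll\rho\ll N$. Sparse IRM keeps every invariant feature and rejects every spurious one when
$$s\log\frac{d}{N\rho^{(m-1)/2}}<c^*N,$$
for an explicit constant $c^*$. Beyond this point, noise features can forge invariance for a spurious predictor. If the spurious features are sufficiently predictive, every global minimizer then uses them. The constant $c^*$ scales as the square root of the population invariance penalty. When the logarithm is negative, we find a second sharp threshold, at a budget linear in $N$. Forging requires solving a growing number of equations to polynomial precision by a discrete choice of features, which we do through the spread lemma.

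## 1 INTRODUCTION

A model trained by empirical risk minimization (ERM) uses every feature that helps on the training data, including features whose relation to the label changes later. IRM (Arjovsky et al., 2020) asks instead for features on which one predictor is optimal in all training environments. An overparameterized model can satisfy this requirement by overfitting. Zhou et al. (2022) therefore restricted the number of features, and Du and Banerjee (2025) gave a non-asymptotic analysis for a budget equal to the number $d_{\rm inv}$ of invariant features.

In practice $d_{\rm inv}$ is unknown. The experiments of Du and Banerjee (2025) tune the budget by grid search and use a penalty weight of $10^4$. Existing guarantees give sufficient conditions that worsen as either quantity grows. They do not say how large the budget may be, or what happens when it is too large.

We answer both questions for least squares. The obstruction is *forged invariance*: a small subset of pure noise features can make the regression coefficients of a spurious predictor agree across environments. Our contributions are the following.

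1. **A sharp threshold.** We find the critical budget, with its constant, as a function of the sample size, dimension, penalty weight and number of environments (Theorem 1).
2. **The price of precision.** We compute the smallest training risk available at every polynomial tolerance on the penalty. A forged predictor can look more invariant than the true one (Theorem 2).
3. **A regime where noise cannot forge.** If $\rho^{(m-1)/2}$ exceeds $d/N$ by a power of $N$, the critical budget is linear in $N$, and we find its constant (Theorem 3).

## 2 RELATED WORK

**Sparse invariant learning.** The union bound of Du and Banerjee (2025) asks for order $\rho^2d_{\rm inv}\log d$ samples, with $\rho$ inversely proportional to the population penalty. Fan et al. (2024) prove selection consistency for a gradient penalty restricted to the support. Feng et al. (2026) allow generalized linear models and any budget $s\ge d_{\rm inv}$. Their condition requires at least order $\rho^2s\log(d/s)$ samples. All of these are sufficient conditions. Computing the estimator is a separate question: Gu et al. (2025) prove worst-case hardness, and Zhang et al. (2026) use mixed-integer programming.

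**Failures of IRM.** Rosenfeld et al. (2020) and Kamath et al. (2021) give population counterexamples, and the latter also discuss sampling error. Lin et al. (2022) and Wald et al. (2023) study models that fit the training labels. In Theorem 1 the population problem is identifiable and the training risk stays bounded away from zero.

**Fitting with noise.** Fan et al. (2018) study the largest correlation between a response and a sparse set of irrelevant features. The distortion $\sigma^2e^{-2c}$ that appears below is known from sparse regression codes (Venkataramanan et al., 2014a,b). Montanari and Zhou (2022) bound the laws of projections of Gaussian data by relative entropy.

Our existence proofs use the spread lemma of Frankston et al. (2021), together with the passage to a link used by Alweiss et al. (2021). Mossel et al. (2022) explain the relation of that lemma to planted models.

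## 3 PROBLEM SETTING

### 3.1 DATA MODEL

There are $m\ge2$ environments, each with $n$ independent samples, and $N=mn$. The features are $(\mathbf x_{\rm inv},\mathbf x_s,\mathbf x_r)$: invariant, spurious and random. We call the first two blocks the *core*, and $S_{\rm inv}$ indexes the first. We write $\operatorname{avg}$ (or a bar) and $\operatorname{gm}$ for arithmetic and geometric means over environments.

The number $m$ and the core distributions are fixed as $N\to\infty$. "With high probability" means with probability tending to one.

**Assumption 1.** In each environment, $(\mathbf x_{\rm inv},\mathbf x_s,y)$ has finite fourth moments and a nonsingular second-moment matrix. Moreover,
$$y=\gamma^\top\mathbf x_{\rm inv}+\epsilon,\qquad \mathbb E^e[\mathbf x_{\rm inv}\epsilon]=0,\qquad \mathbb E^e[\epsilon^2]=\sigma^2,$$
and all entries of $\gamma$ are nonzero.

**Assumption 2.** The random block is $\mathbf x_r\sim\mathcal N(0,I_d)$, independent of the core and the label. Its dimension is $d=N^{a+o(1)}$ with $a>1$.

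No form is imposed on the spurious features.

### 3.2 SPARSE IRM

A *footprint* $S$ is a set of features. Let $\hat R^e(S)$ be the smallest empirical mean squared error of a linear predictor on $S$ in environment $e$. Let $\hat R(S)$ be the same quantity for the pooled sample. We study the minimax objective of Du and Banerjee (2025), with unconstrained coefficients:
$$\min_{|S|\le s}\ \hat{\mathcal L}(S)=\hat R(S)+\rho\,\hat J(S),\qquad \hat J(S)=\hat R(S)-\operatorname{avg}\hat R^e(S). \tag{1}$$
The fitted predictor is pooled least squares on the minimizing footprint.

For a set $A$ of core features, let $R_A^e$, $V_A$ and $J_A=V_A-\bar R_A$ be the population versions of $\hat R^e(A)$, $\hat R(A)$ and $\hat J(A)$. Let $\beta_A$ be the population pooled ERM coefficient on $A$. We call $A$ *spurious* if it contains a spurious feature.

**Assumption 3.** There is at least one spurious feature, and $J_A>0$ for every spurious $A$.

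### 3.3 THE COST OF FORGING

For $t\in\prod_e(0,R_A^e)$, define
$$G_A(t)=\operatorname{gm}\big(t_e(1-t_e/R_A^e)\big),\qquad \kappa_A(t)=\frac12\log\frac{V_A-\bar t}{G_A(t)}. \tag{2}$$
This will be the information per sample needed to make $A$ look invariant with environment risks $t_e$. Set
$$\kappa(A)=\inf_t\kappa_A(t),\qquad \Phi(A,c)=\inf\{\bar t:\kappa_A(t)\le c\},\qquad c^*=\min_{A\text{ spurious}}\kappa(A).$$

Finally, let $\Gamma_A=e^{2\kappa(A)}V_A\bar R_A/\operatorname{gm}(R_A)$. The *shortcut condition* holds if $\Gamma_A<\sigma^2$ for some spurious $A$ with $\kappa(A)=c^*$. It says that the set that is cheapest to forge predicts better than the invariant features, by a margin.

## 4 THEORETICAL RESULTS

Assumptions 1–3 hold throughout, and $s\ge d_{\rm inv}$. For $b\ge0$, write
$$\theta=a-1-\frac{b(m-1)}2.$$

**Theorem 1** (Sharp threshold). *Let $\rho\to\infty$, $\rho=o(N)$ and $\rho=N^{b+o(1)}$. Let $s=(\lambda+o(1))N/\log N$ with $\lambda\ge0$. With high probability, every minimizer of (1) satisfies the following.*

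1. *If $\lambda\theta<c^*$, its core is exactly $S_{\rm inv}$, with coefficients $\gamma+o(1)$.*
2. *If $\lambda\theta>c^*$ and the shortcut condition holds, its core $A$ is spurious. Its coefficients on $A$ are $\beta_A+o(1)$, and $\beta_A$ has a nonzero spurious coordinate.*

Thus the core coefficients jump from the invariant predictor to those of ERM on a spurious set. The next theorem describes the mechanism. It allows every $b\ge0$ and does not need the shortcut condition.

**Theorem 2** (Forged invariance). *Let $\delta\to0$ with $\delta=N^{-b+o(1)}$. Let $s=(\lambda+o(1))N/\log N$ and $c=\lambda\theta$. Fix a core set $A$, and consider the footprints $S$ with core $A$, $|S|\le s$ and $\hat J(S)\le\delta$.*

1. *If $J_A>0$ and $c<\kappa(A)$, then with high probability there are none.*
2. *If $c>\kappa(A)$, then with high probability they exist, and their smallest risk $\hat R(S)$ converges in probability to $\Phi(A,c)$.*

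**Remark 1.** Requiring precision $\delta$ has the same effect as shrinking the number of noise features from $d$ to $d\,\delta^{(m-1)/2}$. If $\lambda(a-\frac{m+1}2)>c^*$, we may take $b>1$. A spurious footprint then has a penalty polynomially smaller than $1/N$, the scale of the sampling error in $\hat J(S_{\rm inv})$.

**Theorem 3** (Linear budgets). *Let $\rho$ be as in Theorem 1, and suppose $\theta<0$. Let $s/N\to\xi>0$, and put*
$$\xi^*=\frac b{b+2(a-1)}.$$

1. *If $\xi<\xi^*$, the conclusion of Theorem 1(1) holds.*
2. *If $\xi>\xi^*$, then with high probability some footprint containing only noise features has $\hat{\mathcal L}(S)=o(1)$. In particular, every minimizer has vanishing training risk.*

**Proposition 4** (Properties of the cost). *For every core set $A$:*

1. *We have*
$$\operatorname{artanh}\sqrt{J_A/V_A}\ \le\ \kappa(A)\ \le\ \sqrt{2J_A\operatorname{avg}(1/R_A^e)},$$
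*with equality on the left when the $R_A^e$ are all equal.*
2. *If $\kappa_A(t)\le c$, then $\bar t\ge\operatorname{gm}(t)\ge e^{-2c}\operatorname{gm}(R_A)$. Also, $\Phi(S_{\rm inv},c)=\sigma^2e^{-2c}$ for $c>0$.*
3. *If $J_A>0$ and $c\ge\kappa(A)$, then $\Phi(A,c)\le\Gamma_Ae^{-2c}$.*
4. *The function $\Phi(A,\cdot)$ is continuous on $(\kappa(A),\infty)$.*

**Remark 2.** The lower bound in part 1 is Wyner's common information for two Gaussians with correlation $\sqrt{J_A/V_A}$ (Wyner, 1975; Xu et al., 2016). Suppose the risks are of constant order, and let $J$ be the smallest population penalty of a spurious set. For $b=0$, the critical sample size has order $J^{-1/2}s\log(d/s)$. A bound proportional to $\rho^2$, with $\rho\asymp1/J$, gives $J^{-2}$ in place of $J^{-1/2}$.

**Remark 3.** Theorem 1 also holds for the gradient penalty $\operatorname{avg}\|\nabla_{\operatorname{supp}(\mathbf v)}\hat R^e(\mathbf v)\|^2$ of Fan et al. (2024) and Feng et al. (2026), with square loss and $\|\mathbf v\|_0\le s$. See Appendix D.3.

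## 5 EXAMPLES

**The label-leakage model.** Du and Banerjee (2025) take $\mathbf x_s=y\zeta_s+\alpha^e\odot\epsilon_s$, with a fixed law for $\mathbf x_{\rm inv}$. Let the noise coordinates be independent and standardized. Suppose that each $\zeta_{s,j}$ is nonzero, and that each $(\alpha_j^e)^2$ is positive and varies with $e$.

The covariance matrices then differ only on the spurious diagonal. A predictor that is optimal in every environment must therefore have zero spurious coefficients. Its residual would be correlated with every spurious feature, so Assumption 3 holds.

Now multiply all $\alpha^e$ by $h\to0$. For every spurious $A$, both $V_A$ and $R_A^e$ have order $h^2$. Taking $t=R_A/2$ in (2) gives $\Gamma_A\le4V_A^3/\operatorname{gm}(R_A)^2=O(h^2)$. Hence the shortcut condition holds once the spurious noise is small enough.

**A numerical instance.** Take one invariant feature with $\mathbb E(\gamma x_{\rm inv})^2=\sigma^2=1$. Take one spurious feature with $\zeta_s=1$ and $(\alpha^e)^2=0.1,\,0.3$ in two environments.

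Table 1: Population quantities and the bounds of Proposition 4.

| $A$ | $R_A^1$ | $R_A^2$ | $V_A$ | $\kappa(A)$ lies in |
|---|---|---|---|---|
| spurious feature | 0.0952 | 0.2609 | 0.1818 | (0.144, 0.233) |
| both features | 0.0909 | 0.2308 | 0.1667 | (0.189, 0.300) |

So $0.144<c^*<0.233$, and the minimizing set has $\Gamma_A<0.33$. Let $d=N^2$. The critical budget is $c^*N/\log N$ for $\rho=\log N$, and twice that for $\rho=N/\log N$.

**Splitting environments.** Our assumptions allow several environments to share a distribution. In the last instance, with $\rho=N/\log N$, split each environment at random into two halves. Then $m=4$ and $\theta=-1/2$, so the critical budget rises to $N/3$ without any new data.

## 6 CONCLUSIONS

We located the budget at which sparsity stops protecting IRM. It is set by a balance between the entropy of the available footprints, the cost of removing a population violation of invariance, and the cost of meeting the empirical invariance equations precisely.

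The results concern global minimizers under square loss, with Gaussian noise features and a fixed core. They leave open the equality cases, non-Gaussian noise features, and whether high-precision forgeries can be found in polynomial time.

## A BACKGROUND AND PRELIMINARIES

### A.1 DEFINITIONS AND SETUP

We condition on the core features and labels. By the law of large numbers, we may assume that their empirical second moments converge to the population values. Constants $C$ do not depend on $N$.

**Adding columns.** Fix a footprint $F$ of size $p$ whose design has full column rank in every environment, and put $n'=n-p$. Define three subspaces of $\mathbb R^N$:

- $\mathcal V$ is the direct sum of the $m$ environment column spaces of $F$.
- $\mathcal P\subset\mathcal V$ is the pooled column space of $F$.
- $\mathcal D=\mathcal V\ominus\mathcal P$, which has dimension $(m-1)p$.

The label vector decomposes as
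$$\mathbf y=\mathbf y_{\mathcal P}+D+(r^e)_e,\qquad D\in\mathcal D,\quad\|D\|^2=N\hat J(F),\quad\|r^e\|^2=n\hat R^e(F).$$

Let $S$ be $F$ together with $k$ new columns $X$. Write $X_{\mathcal P},X_{\mathcal D},X_{\mathcal V}$ for their projections. Write $Y^e\in\mathbb R^{n'\times k}$ for their part orthogonal to $F$ in environment $e$. If $X$ is standard Gaussian, then $X_{\mathcal P},X_{\mathcal D},Y^1,\dots,Y^m$ are independent and standard Gaussian in orthonormal coordinates.

With $P_Y$ the projection onto the column space of $Y$, Pythagoras gives
$$n\hat R^e(S)=\|r^e\|^2-\|P_{Y^e}r^e\|^2,$$
$$N\hat J(S)=\min_w\Big\{\|D-X_{\mathcal D}w\|^2+\sum_e\|P_{Y^e}r^e-Y^ew\|^2\Big\}. \tag{3}$$
The minimizing $w$ is the pooled coefficient of the new columns. Adding them changes the part of the fit carried by $F$ by $-X_{\mathcal P}w$.

**Spherical projections.** Let $r\in\mathbb R^{n'}$ and $j\le n'-2$. A $j$-dimensional projection of a uniform point on the sphere of radius $\|r\|$ has density
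$$\omega_j(z)=\frac{\Gamma(n'/2)}{\Gamma((n'-j)/2)\,(\pi\|r\|^2)^{j/2}}\Big(1-\frac{\|z\|^2}{\|r\|^2}\Big)^{(n'-j-2)/2},\qquad\|z\|<\|r\|. \tag{4}$$
When $\|r\|^2\asymp n'\asymp n$, the prefactor is at most $C^j$. If also $j\le n'/2$ and $\|z\|^2\le\|r\|^2/2$, then
$$-\log\omega_j(z)\le C(j+\|z\|^2). \tag{5}$$

**Densities.** Densities of matrices are taken relative to the standard Gaussian law. For a density $f$ of $k$ columns and $T\subset[k]$, we write $f_T$ for the marginal density of the columns in $T$. The Lebesgue density of $\mathcal N(0,vI)$, on the space containing its argument, is $\varphi_v$. We put $\psi(x)=x-1-\log x$.

### A.2 THE SPREAD LEMMA

We use Theorem 1.6 of Frankston et al. (2021), in its form for measures. Let $\nu$ be a probability measure on $\ell$-subsets of an $M$-element set, with $\nu\{E:E\supset T\}\le q^{|T|}$ for all $T$. Then a uniformly random subset of size at least $C_0qM\log\ell$ contains a member of the support of $\nu$, with probability tending to one as $\ell\to\infty$. The constant $C_0$ is absolute.

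**Lemma 5** (Planting). *Let $\mathcal B$ be an open, permutation-invariant family of finite tuples of vectors in $\mathbb R^N$. Let $k\to\infty$ and $0\le j_0\le k/2$. Suppose $g$ is a subprobability density of $k$ columns, with mass at least $1/2$, such that:*

1. *$g$-almost every tuple lies in $\mathcal B$ after deleting any set of at most $j_0$ columns;*
2. *$g_T\le K^{|T|}$ whenever $|T|>j_0$.*

*Then, with high probability, any $d'\ge8C_0Kk\log k$ independent standard Gaussian columns contain a tuple in $\mathcal B$.*

*Proof.* Split each coordinate axis into $2^i$ intervals of equal Gaussian mass. This partitions $\mathbb R^N$ into $M$ cells of mass $1/M$, and the cell containing any fixed point shrinks to that point as $i\to\infty$.

By openness, for large $i$ a set of tuples of $g$-mass at least $1/4$ has two properties. Its columns lie in distinct cells, and every product of those cells that omits at most $j_0$ of them lies in $\mathcal B$. Normalizing gives a measure $\nu$ on $k$-sets of cells with
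$$\nu\{E\supset T\}\le4(kK/M)^{|T|}\qquad\text{for }|T|>j_0.$$

Put $q=8kK/M$, and choose $T_0$ to maximize $q^{-|T|}\nu\{E\supset T\}$. This ratio is $1$ at the empty set and at most $1/2$ when $|T|>j_0$. Hence $|T_0|\le j_0$. By maximality, the law of $E\setminus T_0$ given $E\supset T_0$ satisfies the hypothesis of the spread lemma with parameter $q$.

For large $i$, the $d'$ Gaussian columns occupy distinct cells with probability arbitrarily close to one. These cells form a uniformly random set, so the spread lemma applies. □

We will use this with $k\le N$, $d'=\lfloor d/2\rfloor$ and $K=N^{a-1-\varepsilon}$ for a fixed $\varepsilon>0$. The condition on $d'$ then holds for large $N$.

## B PROOF OF PROPOSITION 4

We drop the subscript $A$.

**Part 1.** By AM–GM and Cauchy–Schwarz, $G(t)\le\bar t(1-\bar t/\bar R)$. Rescale so that $V=1$, and put $u=\sqrt J$, so that $\bar R=1-u^2$. The identity
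$$(1-\bar t)\bar R(1-u)-(1+u)\bar t(\bar R-\bar t)=(1+u)(1-u-\bar t)^2$$
gives $e^{2\kappa(t)}\ge(1+u)/(1-u)$. If the $R^e$ are equal, equality is approached as $t_e\to1-u$.

For the upper bound, take $t_e=(R^e)^2/(R^e+h)$ with $h>0$. Then $V-\bar t\le J+h$ and $t_e(1-t_e/R^e)=h/(1+h/R^e)^2$. Hence
$$\kappa(t)\le\frac J{2h}+h\operatorname{avg}(1/R^e).$$
Taking the infimum over $h$ gives the bound.

**Part 2.** Since $V-\bar t\ge\operatorname{gm}(R-t)$, we have $e^{2\kappa(t)}\ge\operatorname{gm}(R)/\operatorname{gm}(t)$. For $S_{\rm inv}$ we have $R^e=V=\sigma^2$, and $t_e=\sigma^2e^{-2c}$ attains equality.

**Part 3.** As $J>0$, the function $\kappa(t)$ diverges at the boundary of its domain, so it has a minimizer $t$. Choose $x\in(0,1]$ with $\kappa(xt)=c$. Then
$$e^{2c}\Phi(A,c)\le\frac{\bar t}{\operatorname{gm}(t)}\cdot\frac{V-x\bar t}{\operatorname{gm}(1-xt/R)}.$$
In the last fraction, the numerator is affine in $x$ and the denominator is concave. The fraction is therefore at most the larger of its values at $0$ and $1$, which are $V$ and $e^{2\kappa(A)}\operatorname{gm}(t)$. Now use $\bar t\le\bar R$, $\operatorname{gm}(R)\le V$ and $\operatorname{gm}(t)\ge e^{-2\kappa(A)}\operatorname{gm}(R)$.

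**Part 4.** The constraint $\kappa(t)\le c$ reads $V-\bar t-e^{2c}G(t)\le0$. Its left side is convex in $t$, and locally Lipschitz in $c$ uniformly in $t$. For $c>\kappa(A)$, some $t^\circ$ satisfies it strictly. Given $c_1,c_2$ near $c$, mixing any $c_1$-feasible point with $t^\circ$, with weight $O(|c_1-c_2|)$ on $t^\circ$, makes it $c_2$-feasible. So $\Phi(A,\cdot)$ is locally Lipschitz. □

## C PROOF OF THEOREM 2

### C.1 THE CONVERSE

For a footprint $S$ with core $A$, let $\hat\beta_S$ be the core part of its pooled coefficient. Let $X_A$ be the core design, and put $\hat\Delta(S)=\|X_A(\hat\beta_S-\hat\beta_A)\|^2/N$.

**Lemma 6** (Limit points). *Take $s$ and $\delta$ as in Theorem 2, and let $c_+=\max(\lambda\theta,0)$. There are events of probability $1-o(1)$ on which the following holds. Consider any subsequence of footprints with core $A$, $|S|\le s$ and $\hat J(S)\le\delta$, along which $\hat R^e(S)\to t_e$ and $\hat\Delta(S)\to\Delta\in[0,\infty]$. Then either*
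$$J_A=\Delta=0\quad\text{and}\quad t=R_A, \tag{6}$$
*or*
$$0<t_e<R_A^e\ \text{ for all }e,\quad\text{and}\quad V_A+\Delta-\bar t\le e^{2c_+}G_A(t). \tag{7}$$

*Proof.* Footprints with no noise features give (6). Fix a set of $k$ noise features, $1\le k\le s$, and use Appendix A.1 with $F=A$. Define the nonnegative quantities
$$I=\sup_{\|w\|=1}\frac12\Big[\frac{\|X_{\mathcal V}w\|^2}N+\operatorname{avg}\psi\Big(\frac{\|Y^ew\|^2}n\Big)\Big],\qquad H=\frac12\operatorname{avg}\log\frac{\hat R^e(A)}{\hat R^e(S)}.$$
All $o(N)$ terms below are uniform in $k$.

*Step 1: the tail of $I$.* For fixed $x\ge0$,
$$\Pr(I\ge x)\le e^{-Nx+o(N)}. \tag{8}$$
For a single $w$, this is the large deviation bound for independent chi-square variables, one with a fixed number of degrees of freedom and $m$ with $n'$ degrees of freedom.

To pass to the supremum, note that $\|X\|_{\rm op}\le C_x\sqrt N$ outside an event of probability $e^{-Nx}$. The expression defining $I$, truncated at $x$, is uniformly continuous in $\|X_{\mathcal V}w\|/\sqrt N$ and the $\|Y^ew\|/\sqrt n$. A net of fixed small mesh has $e^{O(k)}=e^{o(N)}$ points. Taking a union bound and letting the mesh tend to zero gives (8).

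*Step 2: a small-ball bound.* Rotating each $Y^e$ on the left by an independent Haar matrix changes neither the joint law nor $I$. We may therefore condition on $X$ and treat the $r^e$ as independent uniform points on their spheres.

By (4), the vector $z=(P_{Y^e}r^e)_e\in\mathbb R^{mk}$ has density at most $C^{mk}e^{-m(n'-k-2)H}$. Its norm is $O(\sqrt N)$. By (3), the event $\hat J(S)\le\delta$ puts it within $\sqrt{N\delta}$ of the $k$-dimensional subspace $\{(Y^ew)_e\}$. This region has volume at most $(CN/k)^{mk/2}\delta^{(m-1)k/2}$. Hence, for fixed $h$,
$$\Pr\big(\hat J(S)\le\delta,\ H\ge h\ \big|\ I\big)\le\delta^{(m-1)k/2}e^{-Nh+o(N)}. \tag{9}$$

*Step 3: the union bound.* Combine (8) and (9) over a finite grid of pairs with $x+h=c_++\varepsilon$. This gives
$$\Pr\big(\hat J(S)\le\delta,\ I+H\ge c_++2\varepsilon\big)\le\delta^{(m-1)k/2}e^{-N(c_++\varepsilon)+o(N)}.$$
Also,
$$\binom dk\delta^{(m-1)k/2}\le e^{k\theta\log N+o(N)}\le e^{Nc_++o(N)}.$$
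Sum over $k$, and let $\varepsilon\to0$ slowly. With high probability, every footprint under consideration has $I+H\le c_++o(1)$.

*Step 4: limits.* Let $w$ attain (3). Since $\delta\to0$,
$$\|X_{\mathcal V}w\|^2/N\to J_A+\Delta,\qquad\|Y^ew\|^2/n\to R_A^e-t_e.$$
The bound on $I$ gives $\|Y^ew\|^2\asymp n\|w\|^2$ and $\|X_{\mathcal V}w\|^2\le CN\|w\|^2$. Along a further subsequence, $\|w\|\to\tau<\infty$.

If $\tau=0$, we obtain (6). Otherwise $t_e<R_A^e$, and $t_e>0$ because $H$ is bounded. Moreover,
$$\frac{J_A+\Delta}{\tau^2}+\operatorname{avg}\psi\Big(\frac{R_A^e-t_e}{\tau^2}\Big)+\operatorname{avg}\log\frac{R_A^e}{t_e}\le2c_+.$$
The left side is smallest at $\tau^2=V_A+\Delta-\bar t$, where it equals $\log[(V_A+\Delta-\bar t)/G_A(t)]$. This gives (7). □

### C.2 MAKING THE PENALTY VANISH

**Lemma 7** (Coarse forging). *Suppose $\kappa_A(t)<(a-1)\lambda_1$. With high probability, adding at most $\lambda_1N/\log N$ of the first $\lfloor d/2\rfloor$ noise features to $A$ gives a footprint $F$ with*
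$$\hat R(F)\le\bar t+o(1),\qquad\hat R^e(F)\ge t_e-o(1)\ \text{ for all }e.$$
*In particular, $\hat J(F)=o(1)$.*

*Proof.* Use Appendix A.1 for the footprint $A$, and abbreviate $R^e=R_A^e$. Let $k=\lfloor\lambda_1N/\log N\rfloor$ and $\tau^2=V_A-\bar t$. Define
$$\mu^e=\frac{D^e+(1-t_e/R^e)r^e}\tau,\qquad\nu_e=\frac{t_e(1-t_e/R^e)}{\tau^2}.$$
Then $\|\mu\|^2/N+\bar\nu\to1$. Consequently,
$$\tfrac12\big[\|\mu\|^2/N+\operatorname{avg}\psi(\nu_e)\big]\to-\tfrac12\operatorname{avg}\log\nu_e=\kappa_A(t).$$

Define a planted density $f$ for $X\in\mathbb R^{N\times k}$ as follows. The vector $u=X\mathbf 1/\sqrt k$ has independent blocks $u^e\sim\mathcal N(\mu^e,\nu_eI)$. On $\mathbf 1^\perp$, the matrix $X$ is standard Gaussian and independent of $u$.

*Risks.* Give $A$ the coefficient $\hat\beta_A$, and give $X$ the coefficient $w=\tau\mathbf 1/\sqrt k$. The residual in environment $e$ is
$$(t_e/R^e)\,r^e-\sqrt{t_e(1-t_e/R^e)}\;g^e,$$
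with $g^e$ standard Gaussian. Its mean square tends to $t_e$, so the pooled risk is at most $\bar t+o_P(1)$.

After projecting out $A$, both $\|\tau u^e\|^2/n$ and $\langle r^e,\tau u^e\rangle/n$ tend to $R^e-t_e$. Regression on $(A,u)$ in environment $e$ therefore has risk $t_e+o_P(1)$. The other $k-1=o(n)$ independent Gaussian directions lower it by $o_P(1)$.

Deleting a set $T$ of at most $\varepsilon k$ columns cannot lower any environment risk. It changes the displayed residual by
$$\|X_Tw_T\|\le\|X\|_{\rm op}\,\tau\sqrt\varepsilon\le C\sqrt{\varepsilon N},$$
with high probability and for all such $T$ at once. Thus every such subtuple lies in the open family $\mathcal B$ defined by full rank, $\hat R<\bar t+C\sqrt\varepsilon$, and $\hat R^e>t_e-\varepsilon$ for all $e$.

*Marginals.* Put $x=|T|/k$. The density $f_T$ depends only on $X_T\mathbf 1/\sqrt{|T|}$, whose blocks have law $\mathcal N(\sqrt x\mu^e,(1+x(\nu_e-1))I)$. By convexity of $\psi$,
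$$\mathbb E_f\log f_T=\frac{x\|\mu\|^2}2+\frac n2\sum_e\psi\big(1+x(\nu_e-1)\big)\le xN\big(\kappa_A(t)+o(1)\big).$$
The centered logarithm is a Gaussian of variance $O(N)$ plus a sum of $N$ centered chi-square variables with bounded coefficients. It exceeds $\varepsilon^2N$ with probability $e^{-\Omega(N)}$, uniformly in $T$.

There are only $2^k=e^{o(N)}$ subsets. So with high probability, all $T$ with $|T|>\varepsilon k$ satisfy
$$\log f_T\le xN(\kappa_A(t)+2\varepsilon)\le|T|(a-1-\varepsilon)\log N,$$
provided that $\varepsilon$ is small.

Restrict $f$ to this event and to the event concerning the risks. The resulting subdensity $g$ satisfies $g_T\le f_T\mathbf 1\{f_T\le K^{|T|}\}$ for $|T|>\varepsilon k$, with $K=N^{a-1-\varepsilon}$. Apply Lemma 5 with $j_0=\lfloor\varepsilon k\rfloor$, and let $\varepsilon\to0$ slowly. □

### C.3 REACHING POLYNOMIAL PRECISION

Deleting columns would destroy a precise solution of (3). We now need a planted law whose marginals are controlled at every size.

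Fix $\varepsilon>0$, and let $0<\eta\le\tau\le1$. For $w\in[\tau/\sqrt k,2\tau/\sqrt k]^k$, put
$$v_T=\eta^2+\sum_{j\notin T}w_j^2,\qquad v=v_\emptyset.$$
Call $T$ *moderate* if $1\le|T|\le(1-\varepsilon)k$. For such $T$,
$$1-v_T/v\le4|T|/k,\qquad v_T/v\ge\varepsilon/4.$$
The next two lemmas handle the two kinds of terms in (3). Both hold uniformly in $w$.

**Lemma 8** (Old equations). *Let $D\in\mathbb R^q$, with $q,k\le N$, and put $\zeta=\|D\|^2/(k\tau^2)$. Then*
$$f(Z)=\frac{\varphi_{\eta^2}(D-Zw)}{\varphi_v(D)}$$
*is a probability density on $\mathbb R^{q\times k}$. With probability $1-o(1)$ under $f$, we have $\|D-Zw\|^2\le C\eta^2(N+\|D\|^2/\tau^2)$, and every moderate $T$ satisfies*
$$\log f_T\le C|T|\Big(\frac q{\varepsilon k}+\zeta+\sqrt{\zeta\log N}\Big).$$

*Proof.* This is the law of a standard Gaussian matrix $Z$ given $Zw+\eta g=D$, where $g$ is an independent standard Gaussian vector. Thus $f_T=\varphi_{v_T}(D-Z_Tw_T)/\varphi_v(D)$.

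Put $x=1-v_T/v$. Under $f$,
$$Z_Tw_T=xD+\sqrt{x(1-x)v}\;g_T$$
for a standard Gaussian vector $g_T$. Taking $T=[k]$ gives the residual bound. In general, substitution gives
$$\log f_T=-\frac q2\log(1-x)+\frac{x\|D\|^2}{2v}+\sqrt{\frac{x(1-x)}v}\,\langle D,g_T\rangle-\frac x2\|g_T\|^2.$$
For each $T$, the inequality $\langle D,g_T\rangle\le2\|D\|\sqrt{|T|\log N}$ fails with probability at most $N^{-2|T|}$. A union bound and the two bounds for moderate $T$ complete the proof. □

**Lemma 9** (New equations). *Suppose $k\asymp N/\log N$, $1/\log N\le\tau\to0$, and $r\in\mathbb R^{n'}$ with $\|r\|^2\asymp n'\sim n$. Then*
$$f(Y)=\frac{\varphi_{\eta^2}(P_Yr-Yw)}{\omega_k(P_Yr)}$$
*is a subprobability density on $\mathbb R^{n'\times k}$, where the numerator and denominator are densities on the column space of $Y$. The matrices satisfying all of the following have $f$-mass $1-o(1)$:*
$$\|P_Yr-Yw\|^2\le\eta^2N,\qquad\|P_Yr\|^2\le C\tau^2N,\qquad\sigma_{\min}(Y)\ge\sqrt k,$$
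$$\log f_T\le o(1)\,|T|\log N\quad\text{for every moderate }T.$$

*Proof.* Draw independent standard Gaussian $Y$ and $g$, and put $z=Yw+\eta P_Yg$. If $\|z\|\ge\|r\|$, discard the draw. Otherwise add to $z$ a uniformly oriented vector orthogonal to the columns of $Y$, with its length chosen so that the sum $r'$ has norm $\|r\|$.

Relative to Gaussian measure times uniform measure on the sphere, $(Y,r')$ has subdensity $\varphi_{\eta^2}(P_Yr'-Yw)/\omega_k(P_Yr')$. This is invariant under simultaneous rotations of $Y$ and $r'$. Hence $f$ is a subprobability density, and the $f$-mass of any rotation-invariant condition on $(Y,r)$ can be computed from this experiment.

Write $P_T=P_{Y_T}$. Given $Y_T$, the law of $r'$ is invariant under rotations that fix the columns of $Y_T$. Its density relative to uniform measure is therefore the density of $P_Tr'$ divided by $\omega_{|T|}$. On retained draws,
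$$P_Tr'=P_Tz=Y_Tw_T+P_T(Y_{T^c}w_{T^c}+\eta g). \tag{10}$$
Before discarding, and given $Y_T$, the last term is $\mathcal N(0,v_TI_{|T|})$. It follows that
$$f_T\le\frac{\varphi_{v_T}(P_Tr-Y_Tw_T)}{\omega_{|T|}(P_Tr)}\le\frac{(2\pi v_T)^{-|T|/2}}{\omega_{|T|}(P_Tr)}. \tag{11}$$

With high probability, all singular values of $Y$ are $(1+o(1))\sqrt n$. By a chi-square tail bound and a union bound, the last term of (10) has squared norm at most $10v_T|T|\log N$ for all $T$ at once. Therefore
$$\|P_Tz\|^2\le C\tau^2|T|(N/k+\log N)\le C\tau^2|T|\log N.$$
For $T=[k]$ this is $O(\tau^2N)=o(N)$, so the draw is retained. Also, $\|z-Yw\|^2$ has law $\eta^2\chi_k^2$.

Finally, for moderate $T$, equations (5) and (11) give
$$\log f_T\le C|T|\Big(1+\log\frac1{\varepsilon\tau^2}+\tau^2\log N\Big)=o(1)\,|T|\log N.\qquad\square$$

**Lemma 10** (Precise forging). *Let $F$ be a footprint of size $p\le(\lambda_1+o(1))N/\log N$, with full column rank in each environment. Suppose $\hat J(F)=o(1)$ and $\hat R^e(F)\asymp1$. Let $b>0$, and suppose*
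$$(a-1)\lambda_2>\frac{b(m-1)}2(\lambda_1+\lambda_2). \tag{12}$$
*Then, with high probability, $\lfloor d/2\rfloor$ fresh Gaussian columns contain $k=\lfloor\lambda_2N/\log N\rfloor$ columns whose addition to $F$ gives $\hat J<N^{-b}$.*

*Proof.* Set
$$\tau=\max\{\hat J(F)^{1/4},1/\log N\},\qquad\eta^2=N^{-b}/\log N.$$
Then $\|D\|^2/\tau^2=o(N)$. Draw $w$ uniformly from $[\tau/\sqrt k,2\tau/\sqrt k]^k$. Given $w$, let $f^w$ be the product of the density of Lemma 8 for $X_{\mathcal D}$ and the densities of Lemma 9 for $Y^1,\dots,Y^m$. The block $X_{\mathcal P}$ remains Gaussian.

Let $\mathcal G_w$ be the event on which the conclusions of both lemmas hold, and define
$$g(X)=\mathbb E_w\big[f^w(X)\mathbf 1_{\mathcal G_w}(X)\big].$$
This subdensity has mass $1-o(1)$. By (3), it is supported on the open set of full-rank tuples with $\hat J<N^{-b}$.

*Moderate marginals.* In Lemma 8 we have $q=(m-1)p=O(k)$ and $\zeta=o(\log N)$. So on $\mathcal G_w$, every moderate $T$ has $f_T^w\le N^{o(1)|T|}$. Integrating over the other columns, and then over $w$, gives $g_T\le N^{o(1)|T|}$.

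*The full density.* On $\mathcal G_w$, the reciprocals of $\varphi_v(D)$ and of each $\omega_k(P_{Y^e}r^e)$ are at most $e^{o(N)}$. Bound all Gaussian numerators except that of environment 1 by their maxima. Together they contribute at most $\eta^{-(q+(m-1)k)}$.

We integrate the remaining numerator over $w$:
$$\mathbb E_w\,\varphi_{\eta^2}(P_{Y^1}r^1-Y^1w)\le\frac{(\sqrt k/\tau)^k}{\det(Y^{1\top}Y^1)^{1/2}}\le\tau^{-k}=e^{o(N)}.$$
This integration is why each column costs $m-1$ equations rather than $m$. We obtain the pointwise bound
$$\log g\le\frac{b(m-1)}2(p+k)\log N+o(N).$$

Take $K=N^{a-1-\varepsilon}$. By (12), the right side is at most $(1-\varepsilon)k\log K$ when $\varepsilon$ is small. Thus $g_T\le K^{|T|}$ also holds for $|T|>(1-\varepsilon)k$. Apply Lemma 5 with $j_0=0$. □

### C.4 COMBINING THE BOUNDS

If $J_A>0$ and $c<\kappa(A)$, then $c_+<\kappa(A)$ by Proposition 4(1). Both alternatives in Lemma 6 are impossible, which proves part 1.

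Now let $c>\kappa(A)$. Alternative (7) gives $\bar t\ge\Phi(A,c)$. So does (6), because $\Phi(A,c)\le\bar R_A$. Since $\hat R(S)\ge\operatorname{avg}\hat R^e(S)$, this proves the lower bound in part 2.

For the upper bound, fix $t$ with $\kappa_A(t)<c$. Choose $\lambda'<\lambda$, $b'>b$ and $\lambda_1$ such that
$$\kappa_A(t)<(a-1)\lambda_1<\lambda'\Big(a-1-\frac{b'(m-1)}2\Big).$$
Then $\lambda_2=\lambda'-\lambda_1$ satisfies (12) with $b'$ in place of $b$.

Apply Lemma 7 to the first half of the noise features. Condition on the resulting footprint, and apply Lemma 10 to the second half. The final footprint has at most $s$ features and penalty below $N^{-b'}\le\delta$. Its pooled risk is at most $\bar t+o(1)$, since adding columns cannot increase that risk. Take the infimum over $t$ and use Proposition 4(4). □

## D PROOF OF THEOREMS 1 AND 3

Under Assumption 1, $\hat R(S_{\rm inv})\to\sigma^2$. Comparing each environment fit with $\gamma$ gives $\hat J(S_{\rm inv})=O_P(1/N)$. Since $\rho=o(N)$, it follows that $\hat{\mathcal L}(S_{\rm inv})\to\sigma^2$. With high probability, every minimizer therefore satisfies
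$$\hat J(S)\le\delta:=2\sigma^2/\rho=N^{-b+o(1)}. \tag{13}$$

### D.1 THEOREM 1

Put $c=\max(\lambda\theta,0)$. Theorem 2, with tolerance $1/(\rho\log N)$, gives
$$\min\hat{\mathcal L}\le\Phi(A,c)+o_P(1)\qquad\text{whenever }c>\kappa(A). \tag{14}$$
Take any subsequence of minimizers with a constant core $A$ and limits $(t,\Delta)$. By (13), Lemma 6 applies.

We first show that $\Delta=0$. Otherwise (7) gives $\kappa_A(t)<c$. Shrinking $t$ slightly then shows that $\bar t>\Phi(A,c)$, contrary to (14). So the core coefficients converge to $\beta_A$.

**Below the threshold.** Here $c<c^*$, so Theorem 2(1) excludes spurious cores. We have
$$\min\hat{\mathcal L}\le\sigma^2e^{-2c}+o_P(1).$$
For $c>0$ this follows from (14) and Proposition 4(2). For $c=0$ it follows from the footprint $S_{\rm inv}$ itself.

If $A\subsetneq S_{\rm inv}$, then $R_A^e>\sigma^2$ for every $e$, by Assumption 1. Both alternatives of Lemma 6 then give $\bar t\ge e^{-2c}\operatorname{gm}(R_A)>\sigma^2e^{-2c}$, a contradiction. Hence $A=S_{\rm inv}$, and $\beta_A=\gamma$.

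**Above the threshold.** The shortcut condition, Proposition 4(3) and (14) give $\bar t<\sigma^2e^{-2c}$. Alternative (6) would force $A\subset S_{\rm inv}$ and $\bar t\ge\sigma^2$. So (7) holds, and $\kappa_A(t)\le c$.

Suppose that $\beta_A$ has no nonzero spurious coordinate, and put $A'=A\cap S_{\rm inv}$. Then $V_{A'}=V_A$ and $R_{A'}^e\ge R_A^e$. It follows that $\kappa_{A'}(t)\le\kappa_A(t)\le c$. Proposition 4(2) now gives
$$\bar t\ge e^{-2c}\operatorname{gm}(R_{A'})\ge\sigma^2e^{-2c},$$
a contradiction. □

### D.2 THEOREM 3

**Below the threshold.** Fix a core set and $k\le s$ noise features. Put $k'=\min(k,n'-2)$. Repeat Step 2 of Lemma 6, keeping only $k'$ orthonormal coordinates in the column space of each $Y^e$.

The resulting vector in $\mathbb R^{mk'}$ has density at most $e^{O(N)}$ and norm $O(\sqrt N)$. If (13) holds, it lies within $\sqrt{N\delta}$ of a subspace of dimension at most $k$. Hence
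$$\Pr(\hat J(S)\le\delta)\le e^{O(N)}\delta^{(mk'-k)/2}.$$
The logarithm of the expected number of such footprints is at most
$$O(N)+\Big[(a-1)k-\frac b2(mk'-k)+o(k)\Big]\log N.$$

For $k\le n'-2$, the bracket is $(\theta+o(1))k$. For larger $k$, it is $(a-1+b/2)(k-\xi^*N)+o(N)$. In both cases it is at most $-c_0k$, for a constant $c_0>0$.

Thus, for a large enough constant $\lambda$, with high probability no footprint with at least $\lambda N/\log N$ noise features satisfies (13). Every minimizer is then also a minimizer under a budget of $(\lambda+o(1))N/\log N$. Since $\lambda\theta<0$, Theorem 1(1) applies.

**Above the threshold.** Choose $\xi'<\min(\xi,1)$ and $b'>b$ such that
$$(a-1)\xi'>(1-\xi')b'/2.$$
Use Lemma 8 with $D=\mathbf y$, $q=N$, $k=\lfloor\xi'N\rfloor$, $\tau=1$ and $\eta^2=N^{-b'}$. Restrict its density to the event in that lemma and to $\sigma_{\min}(Z)\ge c_1\sqrt N$.

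The last event has planted probability $1-o(1)$ for a small constant $c_1>0$. Indeed, $Z$ is standard Gaussian on $w^\perp$, independently of $Zw$. Also $\|Zw\|\asymp\sqrt N$, and $k/N$ stays below one. So $Z$ is well conditioned on $w^\perp$, and the angle between $Zw$ and $Z(w^\perp)$ is bounded away from zero.

Average the restricted density over uniform $w$ to obtain $g$. Here $q/k$ and $\zeta$ are bounded, so the moderate marginals are at most $N^{o(1)|T|}$. Integrating over $w$ as in Lemma 10 gives
$$g\le e^{O(N)}\eta^{-(N-k)}.$$
For small $\varepsilon$, this is at most $K^{(1-\varepsilon)k}$ with $K=N^{a-1-\varepsilon}$. Lemma 5, with $j_0=0$, gives a footprint of noise features with $\hat R(S)<CN^{-b'}$. Finally,
$$\hat{\mathcal L}(S)\le(1+\rho)\hat R(S)\to0.\qquad\square$$

### D.3 GRADIENT PENALTIES

For $s=O(N/\log N)$, there are $e^{O(N)}$ footprints. By (8), with high probability $I$ is bounded on all of them at once. Together with Assumption 1, this puts the eigenvalues of every environment Gram matrix $\hat\Sigma_S^e$ in a fixed interval $[1/C,C]$.

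For $\mathbf v$ with support $S$,
$$\hat R^e(\mathbf v)-\hat R^e(S)=\tfrac14\nabla_S\hat R^e(\mathbf v)^\top(\hat\Sigma_S^e)^{-1}\nabla_S\hat R^e(\mathbf v).$$
The gradient penalty is therefore within constant factors of $\hat J(S)+\hat R(\mathbf v)-\hat R(S)$.

Every minimizer then has $\hat J(S)=O(1/\rho)$ and lies within $o(1)$ of pooled least squares on $S$. The comparison footprints used in (14) still have vanishing weighted penalty. The argument of Appendix D.1 now applies unchanged, which proves Remark 3. □
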